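# A Square-Root Law for the Master Problem of Stochastic Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a two-stage stochastic program whose first-stage solutions are the $R$ integer points of a bounded convex set in $\mathbb R^n$. The expected recourse function may be arbitrary, provided that its values (after scaling) and the coordinates of the solutions are $L$-bit integers. We prove that, for every $\varepsilon>0$, the convex hull of its epigraph has an extended formulation with at most $C^nL^CR^{1/2+\varepsilon}$ inequalities, where $C$ depends only on $\varepsilon$. This formulation implies every linear optimality cut and has no integrality gap. The exponent $1/2$ is best possible. The bound is below $R$ only when $R$ is large compared with $C^nL^C$. It therefore concerns general integer variables, or binary variables acting through a few integer tenders.

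Key words: Stochastic integer programming, optimality cuts, extended formulations, lattice polytopes.

## 1. Introduction

Decomposition methods replace the expected recourse function $Q(x)$ of a stochastic program by a variable $\theta$ and a set of linear constraints. With integer recourse, $Q$ has little usable structure, and it is not obvious that finitely many constraints suffice. Laporte and Louveaux (1993) showed that they do when the first stage is binary, and they covered bounded integer variables by binary expansion. Their description uses one optimality cut for each of the $R$ feasible first-stage solutions. Each cut is informative at a single solution, so they also sought stronger lower bounds on $Q$.

Much later work follows this second direction. Examples are the dual functions of Carøe and Tind (1998), the cut-generating program of Angulo, Ahmed and Dey (2016), the Lagrangian cuts of Zou, Ahmed and Sun (2019), and the disjunctive cuts of Chen and Luedtke (2021). No family of linear cuts in $(x,\theta)$ can do better than the convex hull of the epigraph of $Q$. This hull can be written with one nonnegative variable per solution, again of size $R$. How small can the strongest master problem be made when nothing is assumed about the shape of $Q$?

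The closest results come from the theory of extended formulations. Counting arguments give lower bounds close to the square root of the number of vertices, for 0/1 polytopes (Rothvoss, 2013) and for polygons (Fiorini, Rothvoss and Tiwary, 2012). Published worst-case upper bounds are much weaker. They are $O(v^{2/3})$ for a polygon with $v$ vertices (Shitov, 2014) and $O(2^n/n)$ for a 0/1 polytope (Averkov, Kaibel and Weltge, 2018). Kwan, Sauermann and Zhao (2022) reached the square root for cyclic polygons and for random polytopes of fixed dimension. Hrubeš and Talebanfard (2021) reached it for relaxations that merely have the correct 0/1 points, and asked whether the counting bound is tight for convex hulls.

This paper shows that the square root is the true worst-case order, up to a factor $C^nL^CR^\varepsilon$. No convexity, smoothness or randomness of $Q$ is required. One consequence concerns polytopes with vertices in $\{0,\dots,M-1\}^n$: the exponent of their worst-case size tends to that of the counting bound as $M$ grows.

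Two limitations should be stated at once. Because of the factor $C^n$, the result gives nothing for $M=2$, the case considered by Hrubeš and Talebanfard. It is also an existence theorem: the construction uses every value of $Q$, and no faster algorithm is claimed.

The main theorem is stated in Section 2. Section 3 shows how to group cuts that are nearly tight at the same places, and Section 4 builds the formulation. Lower bounds are given in Section 5, and binary first stages are treated, with an example, in Section 6.

## 2. Two-Stage Programs and Their Master Problems

We consider the deterministic equivalent program
$$\min\{cx+Q(x)\mid x\in X\},\tag{1}$$
where $Q(x)$ is the expected optimal second-stage cost. The second-stage variables and the random data may be of any type.

**Assumption 1.** $X=K\cap\mathbb Z^n$ for a bounded convex set $K$. We write $R=|X|$.

**Assumption 2.** $Q$ is finite on a nonempty set $S\subseteq X$ and equals $+\infty$ on the rest of $X$. For $x\in S$, the numbers $x_i$ and $Q(x)$ are integers of absolute value at most $2^L$, where $L\ge1$.

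Rational values are covered by scaling. Irrational values must first be rounded down, which changes the optimal value by at most the rounding error. Define
$$E=\operatorname{conv}\{(x,\theta)\mid x\in S,\ \theta\ge Q(x)\}.$$
Every valid linear feasibility or optimality cut holds on $E$. For every $c$, the minimum of $cx+\theta$ over $E$ is the optimal value of (1), and an optimal vertex of $E$ solves (1).

The *extension complexity* $\operatorname{xc}(E)$ is the least number of inequalities in a linear system, with auxiliary continuous variables and equations allowed, whose projection is $E$.

**Theorem 1.** For every $\varepsilon>0$ there is a constant $C$ such that, under Assumptions 1 and 2,
$$\operatorname{xc}(E)\le C^nL^CR^{1/2+\varepsilon}.\tag{2}$$

The proof works with the slacks of the cuts, viewed as functions on $S$. We say that a family of functions has $r$ *generators* if each member is a nonnegative combination of the same $r$ nonnegative functions. We use two classical results.

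- If the slacks of the facets of a polytope, as functions on its vertices, have $r$ generators, then its extension complexity is at most $r$ (Yannakakis, 1991).
- For polytopes $\Pi_i$, one has $\operatorname{xc}(\operatorname{conv}\bigcup_i\Pi_i)\le\sum_i(\operatorname{xc}(\Pi_i)+1)$ (Balas, 1998).

We shall divide the cuts into about $\sqrt R$ classes, so that the cuts of one class are nearly tight only within a common set of about $\sqrt R$ points. Outside this set, a class needs few generators. Inside it, all classes share one collection of about $\sqrt R$ generators.

The separation of near and far points comes from Shitov (2014) and from Kwan, Sauermann and Zhao (2022), who rely on planar or spherical geometry. The new step is to obtain the classes from one arithmetic fact: suitable sets of lattice points have few distinct sums.

## 3. Grouping the Cuts

Append a last coordinate equal to 1 to every point, so that $S\subset\mathbb Z^n\times\{1\}$ and affine functions become linear. For $A\subseteq S$, let $\Sigma_jA$ be the set of sums of at most $j$ points of $A$. Repetitions and the empty sum are allowed. The last coordinate of such a sum $z$ is its number of terms, denoted by $|z|$.

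Let $\mathcal F$ be a finite family of positive functions on $S$, any two of which differ by a linear function. Let $B\ge1$ satisfy $\ln|\mathcal F|\le B$. For $s\in\mathcal F$, put
$$H_s(\eta)=\{x\in S\mid s(x)\le\eta\},\qquad H_s(\infty)=S.$$
The *oscillation* of a function on a set is its maximum minus its minimum there.

The following proposition is the main tool. In its proof, the sets $G(z)$ are discrete analogues of the regions of Macbeath (1952). Step 2 is in the spirit of the container method (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015), and Step 5 is the covering argument of Ruzsa (1999).

**Proposition 2.** Let $t\ge1$ and $j\ge j'\ge1$ be integers, and put $J=3tj$. Let $m,m'>0$, $0<\eta\le\alpha<\infty$ and $2\alpha\le\tau\le\infty$. Let $\mathcal K\subseteq\mathcal F$, and let $U$ be a finite set such that every $s\in\mathcal K$ satisfies
$$|\Sigma_jH_s(\alpha)|\ge m,\qquad \Sigma_JH_s(\tau)\subseteq U,\qquad|\Sigma_{j'}H_s(\eta)|\le m'.\tag{3}$$
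Put $\nu=(161J^3\alpha/\eta)^{n+1}$ and let $\kappa\ge(2\nu|U|)^{1/t}$. Then $\mathcal K$ can be partitioned into at most $5t\nu B|U|/m$ classes, each with the following properties.

(a) There is a set $U'$ with $|U'|\le\kappa m'$ that contains $\Sigma_{j'}H_s(\eta/2)$ for every member $s$.

(b) There is a set $V\subseteq S$ that contains $H_s(\tau)$ for every member $s$. It has a partition into at most $2(|U|/m)^2$ parts such that, for any two members $s,s'$, the oscillation of $s-s'$ on each part is at most $\eta/15$.

**Proof.** Rescale so that $\alpha=1$, and put $\delta=\eta/(20J)$.

*Step 1: what a sum reveals.* A *representation* of $z\in\Sigma_JS$ is a list of $|z|$ points of $S$ with sum $z$. Its $s$-cost is the sum of the values of $s$ on the list. Its *excess* is its $s$-cost minus the least $s$-cost of a representation of $z$. The excess does not depend on $s$, because the members of $\mathcal F$ differ by linear functions. Let $G(z)$ be the set of points occurring in some representation of $z$ of excess at most $|z|^2$.

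Call $z$ *light* for $s$ if $z\in\Sigma_JH_s(1)$. Light sums belong to $U$, and they have three properties.

(i) Every representation of $z$ by points of $H_s(1)$ lies in $G(z)$. Indeed, its cost, and hence its excess, is at most $|z|$.

(ii) We have $s\le2J^2$ on $G(z)$. Indeed, a representation of excess at most $|z|^2$ costs at most $|z|^2+|z|$, and $s$ is positive.

(iii) If $w$ is also light for $s$ and $|z|+|w|\le J$, then $G(z)\subseteq G(z+w)$. To see this for $w\ne0$, take a representation of $z$ of excess at most $|z|^2$ and append a representation of $w$ in $H_s(1)$. The cost is at most $|z|^2+|z|+|w|\le(|z|+|w|)^2$.

Fix $z\in U$ and consider the members of $\mathcal K$ for which $z$ is light. Their restrictions to $G(z)$ lie in an affine space of dimension at most $n+1$. By (ii), they lie in a ball of radius $2J^2$ for the maximum norm. By the usual volume estimate, they can be partitioned into at most $(1+8J^2/\delta)^{n+1}\le\nu$ *cells*, such that two functions in one cell differ by at most $\delta$ on $G(z)$. Over all $z$, there are at most $\nu|U|$ cells.

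We show that every nonempty $\mathcal K'\subseteq\mathcal K$ contains a class satisfying (a) and (b) with at least $|\mathcal K'|m/(4t\nu|U|)$ members. Removing such classes repeatedly exhausts $\mathcal K$ after at most $1+4t\nu B|U|/m$ rounds. Since $|U|\ge m$, this proves the proposition.

*Step 2: a stable sum.* Call $s\in\mathcal K'$ *typical* if every cell containing it has at least $|\mathcal K'|/(2\nu|U|)$ members in $\mathcal K'$. At least half of the members of $\mathcal K'$ are typical. Fix a typical $s$. For $0\le i\le t$, put $\rho_i=\eta/2-2i\delta$, so that $\rho_i\ge\delta$, and define
$$b_i(z)=\bigl|\{s'\in\mathcal K'\mid |s'-s|\le\rho_i\text{ on }G(z)\}\bigr|.$$

Start from $z_0=0$, for which $b_0(z_0)=|\mathcal K'|$. Given $z_i$ with $i<t$, look for $w\in\Sigma_{3j}H_s(1)$ with $b_{i+1}(z_i+w)<b_i(z_i)/\kappa$. If there is one, set $z_{i+1}=z_i+w$.

This cannot succeed $t$ times. Otherwise $z_t$ would be light and $b_t(z_t)<|\mathcal K'|/(2\nu|U|)$, although $b_t(z_t)$ counts all members of $\mathcal K'$ in the cell of $s$ at $z_t$. Hence there are $i<t$ and $z^*\in\Sigma_{3ij}H_s(1)$ such that
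$$b_{i+1}(z^*+w)\ge b_i(z^*)/\kappa\qquad\text{for all }w\in\Sigma_{3j}H_s(1).\tag{4}$$

*Step 3: the class.* Let $A=\Sigma_jH_s(1)$. The map $(y,y')\mapsto z^*+y+y'$ sends $A\times A$ to light sums, hence into $U$. Call $z$ *popular* for $s$ if it has at least $|A|^2/(2|U|)$ preimages. Popular sums receive at least half of the pairs, and each receives at most $|A|$ pairs. There are therefore at least $m/2$ of them.

Each typical $s$ thus yields at least $m/2$ triples, consisting of its index $i$, a popular sum $z$, and the cell of $s$ at $z$. There are at most $t\nu|U|$ possible triples. Some triple is consequently shared by at least $|\mathcal K'|m/(4t\nu|U|)$ functions. These functions form the class $\mathcal C$. From now on $i$ and $z$ refer to this triple, and $s_0$ is a fixed member of $\mathcal C$.

*Step 4: property (a).* Let
$$\mathcal N=\{s'\in\mathcal K'\mid |s'-s_0|\le\rho_i-\delta\text{ on }G(z)\},$$
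which contains $s_0$. Let $U'$ be the set of sums that belong to $\Sigma_{j'}H_{s'}(\eta)$ for at least $|\mathcal N|/\kappa$ members $s'$ of $\mathcal N$. Double counting and (3) give $|U'|\le\kappa m'$.

Take $s\in\mathcal C$, with its own sum $z^*$ and counts $b$, and take $w\in\Sigma_{j'}H_s(\eta/2)$. By (iii),
$$G(z^*)\subseteq G(z)\subseteq G(z+w).$$
Since $|s-s_0|\le\delta$ on $G(z)$, we have $|\mathcal N|\le b_i(z^*)$. Also $z+w-z^*\in\Sigma_{3j}H_s(1)$, so (4) gives $b_{i+1}(z+w)\ge|\mathcal N|/\kappa$.

Let $s'$ be counted by $b_{i+1}(z+w)$. On $G(z)$ we have $|s'-s_0|\le\rho_{i+1}+\delta=\rho_i-\delta$, so $s'\in\mathcal N$. By (i), the points of $H_s(\eta/2)$ that add up to $w$ lie in $G(z+w)$. At these points $s'\le\eta/2+\rho_{i+1}\le\eta$, so $w\in\Sigma_{j'}H_{s'}(\eta)$. It follows that $w\in U'$.

*Step 5: property (b).* Let $\Gamma$ be the set of first components $y$ of the pairs that make $z$ popular for $s_0$. Then $|\Gamma|\ge m^2/(2|U|)$. By (i), each $y\in\Gamma$ is a sum of at most $j$ points of $H_{s_0}(1)\cap G(z)$. At these points, every $s\in\mathcal C$ is at most $1+\delta\le\tau$.

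Put $V=\bigcup_{s\in\mathcal C}H_s(\tau)$. By (3), $x+\Gamma\subseteq U$ for every $x\in V$. Choose a maximal set of points of $V$ whose translates of $\Gamma$ are pairwise disjoint. It has at most $|U|/|\Gamma|\le2(|U|/m)^2$ elements. By maximality, each $x\in V$ can be assigned to a chosen point $\pi(x)$ with $x-\pi(x)\in\Gamma-\Gamma$. The parts are the fibers of $\pi$.

For $s,s'\in\mathcal C$, the linear function $d=s-s'$ satisfies $|d|\le\delta$ on $G(z)$, and hence $|d|\le j\delta$ on $\Gamma$. Thus $|d(x)-d(\pi(x))|\le2j\delta$. The oscillation of $d$ on a part is at most $4j\delta\le\eta/15$. ■

## 4. Construction of the Formulation

Two elementary devices are needed. The first absorbs small linear errors.

**Proposition 3.** Let $W$ be a linear space of functions on a finite set, with $\dim W\le n$. The family $\{2+e\mid e\in W,\ |e|\le1\}$ has $5^n$ generators.

**Proof.** Let $\mathbb B$ be the unit ball of $W$ for the maximum norm. A maximal $\frac12$-separated subset $\mathcal G$ of $\mathbb B$ has at most $5^n$ elements, and $\mathbb B\subseteq\mathcal G+\frac12\mathbb B$. Comparing support functions gives $\frac12\mathbb B\subseteq\operatorname{conv}\mathcal G$. Hence the nonnegative functions $1+g$, $g\in\mathcal G$, generate $2(1+e/2)$. ■

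The second device lets many small sets share generators. It is a standard hashing argument, like that of Cormode and Muthukrishnan (2005).

**Proposition 4.** Let $\mathcal D$ be a nonempty family of subsets of $S$, each of size at most $h$, where $h\ge1$. There are $O(h\ln(2|S||\mathcal D|))$ subsets of $S$, called *buckets*, with the following property. For every $D\in\mathcal D$ there are functions $\varphi_x$, $x\in D$, each an average of indicators of buckets, such that
$$\varphi_x(x)=1,\qquad\varphi_x=0\text{ on }D\setminus\{x\},\qquad\sum_{x\in D}\varphi_x\le\tfrac14\text{ on }S\setminus D.$$

**Proof.** Take $q=\lceil50\ln(2|S||\mathcal D|)\rceil$ independent uniformly random maps from $S$ to a set of size $\lceil10h\rceil$. The buckets are their fibers. Call a map *bad* for $(D,y)$ if $y$ shares its bucket with a point of $D\setminus\{y\}$. This has probability at most $1/10$. By Hoeffding's inequality and a union bound, the maps can be chosen so that at most $q/5$ are bad for each pair $(D,y)$.

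For $x\in D$, let $\varphi_x$ be the average of the indicator of the bucket of $x$ over the maps that are not bad for $(D,x)$. There are at least $4q/5$ such maps. For $y\notin D$, a map contributes to $\sum_x\varphi_x(y)$ only if it is bad for $(D,y)$, and then for at most one $x$. The sum is thus at most $(q/5)/(4q/5)$. ■

**Proposition 5.** Let $k\ge2$ be an integer, let $j_0=(3k^2)^k$, and suppose that $|\Sigma_{j_0}S|\le N$. Suppose also that all values of all members of $\mathcal F$ lie in at most $B$ intervals of the form $(2^{i-1},2^i]$, $i\in\mathbb Z$. Then $\mathcal F$ has at most $C^nB^{2k}N^{1/2+3/k}$ generators, where $C$ depends only on $k$.

**Proof.** The letter $C$ denotes various constants depending only on $k$. Note that $N\ge2$. Put $t=k^2$ and $\Delta=N^{1/(2k)}$. For $l=0,\dots,k$, put
$$j_l=(3t)^{k-l},\qquad m_l=N/\Delta^l.$$
Thus $j_k=1$ and $m_k=\sqrt N$.

*Step 1: thresholds.* For $s\in\mathcal F$ and $l\ge1$, let $\alpha_l$ be the least power of two $\alpha$ with $|\Sigma_{j_l}H_s(\alpha)|\ge m_l$, or $\infty$ if there is none. This is well defined because $s>0$ and $m_l>1$. If $\alpha_l$ is finite, then $s$ takes a value in $(\alpha_l/2,\alpha_l]$. Hence at most $(B+1)^k$ sequences $(\alpha_1,\dots,\alpha_k)$ occur. We treat the functions with a given sequence separately. Define
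$$\eta_0=\infty,\qquad\eta_l=\min\{\alpha_l/2,\ \eta_{l-1}/8\}.$$
Then
$$|\Sigma_{j_l}H_s(\eta_l)|\le m_l\qquad(l=0,\dots,k).\tag{5}$$
If $\eta_k=\infty$, then $|S|\le\sqrt N$ and the indicators of single points generate all of $\mathcal F$. We may therefore assume that $\eta_k<\infty$.

*Step 2: successive refinement.* Put $\nu_0=(322\cdot8^kj_0^3)^{n+1}\le C^n$ and $\kappa=(2\nu_0N)^{1/t}$. For $l=0,\dots,k$, we refine the current partition so that each class has a set $U_l\subseteq\Sigma_{j_0}S$ satisfying
$$|U_l|\le\kappa m_l,\qquad\Sigma_{j_l}H_s(\eta_l/2)\subseteq U_l\text{ for all members }s.\tag{6}$$

If $\eta_l=\infty$, take $U_l=\Sigma_{j_l}S$, which is allowed by (5).

Otherwise, let $p\le l$ be the last index with $\eta_p=\alpha_p/2<\infty$. It exists because the first finite threshold has this form. Then
$$\eta_l\le\alpha_p\le2\cdot8^k\eta_l,\qquad 2\alpha_p\le\eta_{p-1}/2.$$
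Apply Proposition 2 to each current class with
$$(j,\alpha,m)=(j_p,\alpha_p,m_p),\qquad(j',\eta,m')=(j_l,\eta_l,m_l),\qquad(\tau,U)=(\eta_{p-1}/2,\,U_{p-1}).$$
Here $J=j_{p-1}$, $\nu\le\nu_0$ and $|U|\le N$. The three conditions in (3) follow, respectively, from the definition of $\alpha_p$, from (6) at level $p-1$, and from (5).

Since $|U|/m\le\kappa\Delta$, each class splits into at most $C^nB\kappa\Delta$ classes. Property (a) gives (6), with $U_l=U'\cap\Sigma_{j_0}S$. Property (b) gives a set $V_l$ with
$$H_s(\eta_{l-1}/2)\subseteq V_l\text{ for all members }s.\tag{7}$$
This set has at most $2(\kappa\Delta)^2$ parts, and differences of members have oscillation at most $\omega_l=\eta_l/15$ on each part. At the first level with a finite threshold, $V_l=S$. All these properties survive later refinements.

The number of final classes, over all threshold sequences, is at most
$$(B+1)^k(C^nB\kappa\Delta)^k\le C^nB^{2k}N^{1/2+1/k}.\tag{8}$$

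*Step 3: pieces.* Fix a final class and a member $s_0$. Put $D=V_k\cap U_k$, so that $|D|\le\kappa\sqrt N$. The *level* of a point $x\in S$ is the largest $l$ with $x\in V_l$. For every member $s$,
$$s(x)>\eta_l/2\quad\text{if }x\notin D\text{ has level }l.\tag{9}$$
For $l<k$ this follows from (7), since $x\notin V_{l+1}$. For $l=k$ it follows from (6), since $x\notin U_k$.

Divide $S$ into *pieces* according to the level $l$ of a point, its part in $V_l$, and its membership in $D$. There are at most $2(k+1)(\kappa\Delta)^2$ pieces. On a piece $P$ of level $l$, let $x_P$ minimize $s_0$, and put $\sigma_P=s_0-s_0(x_P)\ge0$. Every member $s$ can be written on $P$ as
$$s=s(x_P)+\sigma_P+e,\qquad|e|\le\omega_l,\tag{10}$$
where $e$ is a linear function of $x-x_P$. Such functions form a space of dimension at most $n$. By Proposition 3, all the functions $2\omega_l\pm e$ have $5^n$ common generators. Functions on a piece are extended by zero to $S$.

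*Step 4: points outside $D$.* On a piece $P\subseteq S\setminus D$ of level $l$,
$$s-\eta_k/4=\bigl(s(x_P)-2\omega_l-\eta_k/4\bigr)+\sigma_P+(2\omega_l+e).$$
The first term is a positive constant, by (9) and $\frac12>\frac2{15}+\frac14$. Hence the functions $(s-\eta_k/4)1_{S\setminus D}$ need at most $5^n+2$ generators per piece.

*Step 5: points of $D$.* These points have level $k$. Write $\omega=\omega_k$, and define $\bar s$ on each piece $P\subseteq D$ by
$$\bar s=\min\{s(x_P),\omega\}+\min\{\sigma_P,\omega\}+e.$$
At a point where neither minimum equals $\omega$, we have $\bar s=s$. At any other point, $\bar s\ge\omega+e$. In both cases $\bar s\ge0$. Moreover, on $P$,
$$s-\bar s=(s(x_P)-\omega)^++(\sigma_P-\omega)^+,$$
$$4\omega-\bar s=(\omega-s(x_P))^++(\omega-\sigma_P)^++(2\omega-e).$$
Thus $s-\bar s$ needs two generators per piece, and $4\omega-\bar s$ needs at most $5^n+2$.

Apply Proposition 4 once, to the family of the sets $D$ of all final classes. For a function $f$ on the present set $D$, define
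$$\Phi f=1_{S\setminus D}\sum_{x\in D}f(x)\varphi_x.$$
The operator $\Phi$ is linear, preserves nonnegativity, and depends only on the class. The following identity is checked separately on $D$ and on $S\setminus D$:
$$\begin{aligned}s={}&(s-\eta_k/4)1_{S\setminus D}+(s-\bar s)1_D+\sum_{x\in D}\bar s(x)\varphi_x\\&+\Phi(4\omega-\bar s)+\bigl((\eta_k/4)1_{S\setminus D}-4\omega\,\Phi1\bigr).\end{aligned}\tag{11}$$
The first two terms have already been treated. The third is generated by the buckets, which are common to all classes. The fourth is generated by the images under $\Phi$ of the generators of $4\omega-\bar s$. The fifth is the same for all members of the class. It is nonnegative because $4\omega\,\Phi1\le\omega<\eta_k/4$.

*Step 6: counting.* Apart from the buckets, each class uses at most $C^n(\kappa\Delta)^2\le C^nN^{2/k}$ generators. By (8), these total at most $C^nB^{2k}N^{1/2+3/k}$. There are at most $|\mathcal F|$ classes, so the number of buckets is $O(\kappa\sqrt N(B+\ln N))$. This is within the same bound. ■

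**Proof of Theorem 1.** Choose $k\ge2$ with $3/k\le\varepsilon$, and let $j_0=(3k^2)^k$. Divide $S$ into at most $j_0^n$ sets according to the residue of $x$ modulo $j_0$. For each such set $S'$, let
$$\Pi=\operatorname{conv}\{(x,Q(x))\mid x\in S'\}.$$
The polyhedron $E$ is the convex hull of these polytopes plus a vertical ray, and the ray costs one inequality. By Balas' bound, it suffices to prove (2) for each $\Pi$ of positive dimension.

The average of any $j_0$ points of $S'$ is integer, because the points are congruent modulo $j_0$. It belongs to $K$ by convexity. Hence there are at most $R$ sums of exactly $j_0$ points. Padding with copies of a fixed point gives the same bound for each smaller number of terms. Therefore
$$|\Sigma_{j_0}S'|\le(j_0+1)R.$$

The polytope $\Pi$ has at most $|S'|^{n+1}\le2^{O(n^2L)}$ facets. By Cramer's rule, each is defined by an inequality whose coefficients are integers of $O(n(L+\log n))$ bits. Divide each inequality by the absolute value of its coefficient of $\theta$, when this is nonzero. The slacks then fall into three families, of the form $Q$, $-Q$ or $0$ plus an affine function. Their nonzero values lie between $2^{-O(n^2L)}$ and $2^{O(n^2L)}$.

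Add a constant $\gamma\in(0,1)$ to all the slacks of one family. Proposition 5 applies with $N=(j_0+1)R$ and a value $B=O(n^2L)$ independent of $\gamma$, since the former zeros occupy a single dyadic interval. We obtain at most $C^nL^CR^{1/2+\varepsilon}$ generators.

Normalize each generator to have sum 1. The coefficients of the combinations are then bounded independently of $\gamma$. Letting $\gamma\to0$ along a subsequence gives the same number of generators for the slacks themselves. Taking the three families together and applying Yannakakis' theorem proves (2). ■

## 5. Optimality of the Exponent

We use the following result of Averkov, Kaibel and Weltge (2018). Let $\mathcal P$ be a finite family of at least two polytopes of positive dimension, contained in a ball of radius $\rho$ in $\mathbb R^d$, with pairwise Hausdorff distances at least $\lambda$. Then some $\Pi\in\mathcal P$ satisfies
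$$\operatorname{xc}(\Pi)^2\ge\frac{c_0\log|\mathcal P|}{d\,\bigl(1+\log(2\rho/\lambda)+\log\log|\mathcal P|\bigr)},\tag{12}$$
where $c_0>0$ is an absolute constant and logarithms are to base 2.

**Proposition 6.** Let $S=X=\{0,\dots,M-1\}^n$ with $M\ge2$, so that $R=M^n$.

(a) For some integer-valued $Q$ with $0\le Q\le2nM^2$, we have $\operatorname{xc}(E)=\Omega\bigl(\sqrt{R/(n\log R)}\bigr)$.

(b) For $Q(x)=\|x\|^2$, a family of valid linear cuts in $(x,\theta)$ that forces $\theta\ge Q(x)$ on $X$ has at least $R/2^n$ members.

**Proof.** (a) For each $b:X\to\{0,1\}$, let $Q_b(x)=2\|x\|^2+b(x)$. Truncate the corresponding set $E$ by $\theta\le2nM^2$, which adds one inequality. Suppose that $b(x)=1$ and $b'(x)=0$. The affine function
$$(y,\theta)\mapsto\theta-4x\cdot y+2\|x\|^2$$
equals $2\|y-x\|^2+b(y)\ge1$ at every point $(y,Q_b(y))$, and it vanishes at $(x,Q_{b'}(x))$. The $2^R$ truncated polytopes therefore have pairwise distances at least $1/(1+4M\sqrt n)$. They lie in a ball of radius $O(nM^2)$, and (12) gives the result.

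(b) If a cut were tight at two distinct points congruent modulo 2, strict convexity would make it invalid at their midpoint, which belongs to $X$. Each cut is thus tight at no more than $2^n$ points of $X$. ■

Part (a) shows that the exponent $1/2$ in (2) cannot be lowered in any fixed dimension. Part (b) shows that auxiliary variables are necessary to reach it. The theorem is also sharp when the range of the variables is a large constant and the dimension grows.

**Corollary 7.** Let $f(n,M)$ be the largest extension complexity of a polytope with vertices in $\{0,\dots,M-1\}^n$. For every $\varepsilon>0$, all sufficiently large $M$, and all sufficiently large $n$,
$$M^{(1/2-\varepsilon)n}\le f(n,M)\le M^{(1/2+\varepsilon)n}.$$

**Proof.** For the upper bound, apply Theorem 1 with $\varepsilon/2$, $Q=0$ and $L=\lceil\log M\rceil$. For large $M$ we have $C^nL^C\le M^{\varepsilon n/2}$.

For the lower bound, some sphere $\|x\|^2=r$ contains at least $M^{n-2}/n$ points of the box. For distinct such points, $r-x\cdot y=\|x-y\|^2/2\ge1/2$. Hence the convex hulls of distinct subsets are at Hausdorff distance at least $1/(2M\sqrt n)$. Apply (12) to the subsets with at least two points. ■

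Some dependence on the dimension is necessary in (2). The correlation polytope of order $r$ is a 0/1 polytope with $R=2^r$ integer points. Its extension complexity is at least $1.5^r>R^{0.58}$ (Kaibel and Weltge, 2015). We do not determine the smallest possible dependence.

## 6. Binary First Stages: An Example

If $X\subseteq\{0,1\}^n$, then (2) gives no saving directly. However, the second stage often depends on $x$ only through a few tenders $Tx$, as in Ahmed, Tawarmalani and Sahinidis (2004). The theorem can then be applied in the space of tenders.

**Corollary 8.** Let $X\subseteq\{0,1\}^n$, and suppose that $Q(x)=\Psi(Tx)$ on $X$, where $T$ is an integer matrix with rows $T_1,\dots,T_m$. Assume that the tenders and the values of $\Psi$ are integers of absolute value at most $2^L$. Put $R_T=\prod_i(1+\|T_i\|_1)$. For every $\varepsilon>0$ there is a linear system in $x$, $\theta$ and continuous auxiliary variables with at most
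$$C^mL^CR_T^{1/2+\varepsilon}+O(n^2)$$
inequalities, where $C$ depends only on $\varepsilon$, that has two properties. For $x\in X$, it is feasible exactly when $\theta\ge Q(x)$. It also implies every valid linear cut in $(Tx,\theta)$.

**Proof.** The tenders $\chi=Tx$ lie in a box with $R_T$ integer points. Apply Theorem 1 in dimension $m$ to $\Psi$, with the variable $\theta$. This system implies all the stated cuts.

Apply the theorem again to $\Psi(\chi)+\mu\|\chi\|^2$, where $\mu=2^{L+1}$, with a new variable $\theta'$. This function has values of $O(L+\log m)$ bits. For any tenders $\chi,\chi'$, we have $\Psi(\chi')+\mu\|\chi'-\chi\|^2\ge\Psi(\chi)$. The new function therefore has an affine minorant that is tight at any given tender $\chi$. Hence the least feasible $\theta'$ at $\chi$ is $\Psi(\chi)+\mu\|\chi\|^2$.

Finally, impose $\theta\ge\theta'-\mu\|Tx\|^2$, replacing the products of binary variables by their standard linearization. This adds $O(n^2)$ inequalities and is exact at binary points. ■

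To illustrate, consider the production model of Laporte and Louveaux (1993), with $n$ inputs and $m$ outputs. The binary variable $x_{ij}$ assigns input $i$ to output $j$. Suppose that the yields $\xi_{ij}$ are independent Poisson variables with integer means $\lambda_{ij}\le\lambda$. The output levels are then independent Poisson variables with means
$$\chi_j=\sum_i\lambda_{ij}x_{ij}\in\{0,\dots,n\lambda\}.$$

Their model has a separate penalty for each output. Replace it by any bounded second-stage cost of the whole output vector, for instance the value of an integer program that allows substitution between outputs. The expected cost need not be separable or convex, but it is still a function $\Psi(\chi)$. Writing one cut for each tender may require up to $(n\lambda+1)^m$ cuts.

Round $\Psi$ down and scale it so that its values and the tenders have at most $L$ bits. For fixed $m$ and $\varepsilon$, Corollary 8 gives a master problem with
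$$O\bigl(L^C(n\lambda+1)^{(1/2+\varepsilon)m}+n^2\bigr)$$
inequalities. It represents the rounded recourse function exactly at every binary solution, and it implies every linear cut in the tenders that is valid for that function.
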